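# OPTIMAL ON-DEMAND RECOVERY OF TRANSITION KERNELS WITH BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of keeping a transition kernel available without storing it. A short key is retained, and a decoder must print exactly the same approximation of the kernel whenever it is run on fresh simulator samples. Anonymous (2026) use such a decoder for low-memory planning. Consider $m$ rows over $S$ states, a $B$-bit key, $M\le S$ bits of working memory, and Hellinger error $\epsilon$ in each row. We show that one pass over the kernel costs

$$\widetilde\Theta\left(\frac{m^2S^3}{BM\epsilon^2}\right)$$

samples, once $B$ and $M$ are at least polylogarithmic and $B\le cmS$ for a small constant $c$. The upper bound holds at every accuracy. The lower bound holds for $\epsilon\le c/S$, which covers every call made by that planner. We also determine the cost of a single row query, and the sample complexity of replicable distribution learning with bounded memory.

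The proof rests on two ideas: (i) sequential block decoding, which spends samples only where rounding is ambiguous; and (ii) a sensitivity bound showing that a small-memory machine overlooks a large convex body of perturbations.

## 1 INTRODUCTION

The transition table of a Markov decision process (MDP) with $S$ states and $A$ actions has $m=SA$ rows of length $S$. A planner with a simulator can discard a row and estimate it again later. Numerical solvers, however, expect their coefficients to stay fixed, and two independent estimates are rarely equal.

Anonymous (2026) resolve this with a calibrated square-grid decoder. They keep one shift per row, chosen so that fresh estimates round to the same vector. The simulator then serves as a read-only memory from which a linear programming solver reads the kernel many times. Each read of a row at Hellinger accuracy $\epsilon$ uses $S$ counters and $\widetilde O(S^3/\epsilon^2)$ samples. An ordinary estimate needs only $O(S/\epsilon^2)$ samples.

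Three resources are involved: the bits kept between reads, the bits used during a read, and the samples. This leads to our question: *how many samples does it take to use a simulator as an exact memory, given limits on both kinds of storage?*

Table 1: Cost of one row query when all queries must agree with one $\epsilon$-accurate kernel. The parameter ranges are those of Theorem 4.1.

| Method | Key bits | Working bits | Samples per row |
|---|---|---|---|
| Anonymous (2026) | $\widetilde O(m)$ | $\widetilde O(S)$ | $\widetilde O(S^3/\epsilon^2)$ |
| This work | $\widetilde O(m)$ | $\widetilde O(S)$ | $\widetilde O(S^2/\epsilon^2)$ |
| This work | $\widetilde O(m)$ | $\widetilde O(1)$ | $\widetilde O(S^3/\epsilon^2)$ |
| This work | $B$ | $M\le S$ | $\widetilde O\big(\frac{S^3}{M\epsilon^2}(\frac mB+\frac{m^2}{B^2})\big)$ |
| Lower bound (this work) | $B$ | $M\le S$ | $\widetilde\Omega\big(\frac{S^3}{M\epsilon^2}(\frac mB+\frac{m^2}{B^2})\big)$ |

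**Our contribution.** We settle the question at high accuracy, up to logarithmic factors (Theorem 4.1). The cost of a pass is the product

$$\underbrace{\frac{mS}{\epsilon^2}}_{\text{estimation}}\times\underbrace{\frac{mS}{B}}_{\text{short key}}\times\underbrace{\frac{S}{\min\{M,S\}}}_{\text{small memory}}.$$

Thus key and memory are complements: only their product matters, until the memory holds a row. The square-grid decoder is a factor $S$ from optimal, and this factor can be saved in either samples or memory. With a polylogarithmic key, reading one entry is as expensive, in the worst case, as reading the whole kernel. The lower bound allows adaptive sampling, unlimited computation, and a key chosen with full knowledge of the kernel.

The two directions use different tools.

**Sequential block decoding.** We round a block of square-root counts so that some outcome has noticeable probability. A stored threshold singles out one such outcome. Many blocks share a threshold, and a sequential test spends extra samples on the few blocks for which the decision is close.

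**Sensitivity of small-memory machines.** From any one memory state, a machine can react strongly to only about $M$ directions in the space of kernels. A random direction is nearly overlooked from all $2^M$ states at once. We obtain a single convex body of overlooked perturbations that is valid throughout a cube of kernels. The Brunn–Minkowski inequality then limits how much of the cube one key can serve.

### 1.1 Related work

**Low-memory planning.** The recovery interface and the use of square-root coordinates come from Anonymous (2026). Chen, Lu & Zhang (2026) have since obtained the optimal policy-learning rate with $\widetilde O(SA)$ memory and no lower-order term. Their method does not reproduce a kernel. Our results concern the interface, independently of the solver that uses it.

**Replicability.** Impagliazzo et al. (2022) introduced replicable learning, including the selection of heavy outcomes by a random threshold. Bun et al. (2023) learn a discrete distribution replicably with a sample size nearly quadratic in $S$. Hopkins et al. (2024) connect replicability to isoperimetry and use sequential tests to amortize its cost, an idea we also use. Hopkins et al. (2025) treat policy learning. Short certificates and lists of outputs are studied by Grossman & Liu (2019), Dixon et al. (2023), and Chen, Bastan, Pavan & Vinodchandran (2026). Steinberg (2009) studies an information-theoretic analogue. We know of no earlier sample lower bound for these tasks that grows as working memory shrinks.

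**Rounding and information constraints.** Our block rounding adapts Raz (2008) and Kindler et al. (2008). Volume arguments for rounding schemes appear in Dunkelman et al. (2020) and Vander Woude et al. (2023). Our bound on the trace of an information matrix follows Barnes et al. (2020); see also Acharya et al. (2020). Memory–sample tradeoffs without exact recovery include Diakonikolas et al. (2019) and Wu et al. (2026). The new step in our lower bound is to control all memory states and all kernels in a cube by one norm, which makes a volume argument possible.

## 2 PRELIMINARIES

A *kernel* is an $m\times S$ stochastic matrix $P$ with rows $P_a$, where $m\ge1$ and $S\ge2$. A simulator call names a row $a$ and returns an independent sample from $P_a$.

**Accuracy.** A kernel $\overline P$ is *$\epsilon$-accurate* if $\|\sqrt{\overline P_a}-\sqrt{P_a}\|_2\le\epsilon$ for every $a$. This implies $\|\overline P_a-P_a\|_1\le2\epsilon$. By the calculation in Anonymous (2026, Lemma B.2), it also gives the directional bound used in planning:

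$$|(\overline P_a-P_a)v|\le2\epsilon\sqrt{\mathrm{Var}_{P_a}(v)}+\epsilon^2\,\mathrm{sp}(v)\qquad\text{for all }v\in\mathbb R^S.$$

**Decoders.** The entries of the kernel are partitioned into $Q$ parts, and a query names one part. The case $Q=1$ is a *sweep*. The partition into rows has $Q=m$.

A decoder has a read-only key of $B$ bits, fresh random bits, and $M$ bits of working memory, which are blank when a query begins. It makes at most $N$ adaptively chosen simulator calls per query. It prints the requested entries as rational numbers, in a fixed order, on a write-only tape.

**Recovery objective.** A key is *$\delta$-valid* for $P$ if there is an $\epsilon$-accurate kernel $\overline P$ such that each query prints exactly its part of $\overline P$ with probability at least $1-\delta$. Any $T$ queries then agree with $\overline P$ except with probability $T\delta$.

**Memory accounting.** The upper bound counts all working bits. The lower bound allows any time-dependent randomized machine with $2^M$ states. In one step, such a machine chooses a row, receives a sample, changes state, and prints any number of entries. Computation within a step is free.

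**Notation.** Write $\overline M=\min\{M,S\}$, $\Lambda=\log(2mS/(\epsilon\delta))$, and $\mathrm{sp}(v)=\max_jv_j-\min_jv_j$. Tildes hide powers of $\Lambda$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

## 3 THE ALGORITHM

Algorithm 1 has three components: (i) a rounding rule for blocks, (ii) a sequential test that selects a canonical rounded block, and (iii) calibration of the thresholds used by that test.

We pad $S$ to a power of two with states of probability zero. These states are omitted when normalizing and printing. Fix powers of two $W\le S$ and $D\le2mS$. The decoder holds $W$ entries at a time, and the key holds one threshold for every $D$ entries.

Set $k=\min\{W,D\}$ and $g=D/k$. Cut the rows into *blocks* of $k$ consecutive entries. In row-major order, collect the blocks into *groups* of $g$; the last group may be smaller. Let $\ell$ be the least power of two with $\ell\ge128\log(4mS/\delta)$, and put

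$$\theta=\frac1{256\ell},\qquad w=\big\lceil4\sqrt{k/\theta}\big\rceil,\qquad n=\left\lceil\frac{16Sw^2}{\epsilon^2}\right\rceil,\qquad h=\lceil C\Lambda\rceil.$$

In particular, $n=\widetilde O(Sk/\epsilon^2)$. The lemmas of this section are proved in Appendices A and B.

### 3.1 Rounding a Block

**Lemma 3.1.** *There are maps $f_1,\dots,f_K:\{0,\dots,n\}^k\to\mathbb Z^k\cup\{\perp\}$, with $K=O(k\log(2n))$ a power of two, such that:*

1. *$\|f_i(u)-u\|_\infty\le w-1$ whenever $f_i(u)\ne\perp$;*
2. *if $\|u-u'\|_2\le w/4$, then $f_i(u)=f_i(u')\ne\perp$ for at least $K/32$ indices $i$;*
3. *$f_i(u)$ can be computed deterministically from $(i,u)$ in $O(k\log(2n))$ bits of space.*

The key begins with a list of $\ell$ independent uniform indices in $[K]$, shared by all blocks. A *draw* for a block takes $n$ fresh samples from its row and counts the visits to each of its $k$ states. Let $u$ be the vector of square roots of these counts, rounded down. The draw returns $f_i(u)$ for a uniformly chosen member $i$ of the list.

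Given the list, let $\mu$ be the law of a draw. Let $p\in[0,1]^k$ contain the block's true probabilities.

**Lemma 3.2.** *With probability at least $1-\delta/4$ over the list, every block has a vector $z$ with $\mu(z)\ge2\theta$. For every list, each vector with $\mu(z)>\theta$ satisfies $\|z-\sqrt{np}\|_\infty\le2w$.*

### 3.2 Selecting a Canonical Block

For a threshold $\tau\in[\theta,2\theta)$, the *canonical vector* is the lexicographically first $z\in\mathbb Z^k$ with $\mu(z)>\tau$. Its margin is

$$\Delta=\min\Big\{\theta/2,\ \inf_{z\in\mathbb Z^k}|\mu(z)-\tau|\Big\}.$$

The routine $\mathrm{Select}(\tau)$ first makes $2h/\theta$ draws and stores the resulting vectors as candidates. In round $i=1,2,\dots$, it makes $h4^i$ fresh draws and records the candidates' empirical frequencies $\widehat\mu_i$. It stops when

$$\widehat\Delta_i:=\min\Big\{\theta/2,\ \min_{z\text{ a candidate}}|\widehat\mu_i(z)-\tau|\Big\}\ge2^{1-i},$$

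and returns the lexicographically first candidate with $\widehat\mu_i(z)>\tau$.

The *charge* of a call is $4^i$, where $i$ is the last round it starts. A call is *typical* if its candidates include every vector of mass at least $\theta/2$, and in each round $i$ all its frequencies are within $2^{-i}$ of their means.

**Lemma 3.3.** *Suppose the canonical vector exists. A typical call has charge at most $36\Delta^{-2}$. If it returns, its charge is at least $\Delta^{-2}$ and its output is canonical. A call limited to $i_0$ rounds is atypical with probability $O(i_0he^{-h}/\theta)$.*

### 3.3 Calibrating Shared Thresholds

**Lemma 3.4.** *Let $\rho\le1$ be a power of two and let $\eta=\rho\theta^2/(16g)$. Choose $\tau$ uniformly from $\mathcal T=[\theta,2\theta)\cap(\eta/2)\mathbb Z$. With probability at least $1-\rho/2$, the margins in a given group satisfy $\sum\Delta^{-2}\le8/\eta^2$.*

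The smallest margin in a group can be of order $1/g$. The lemma says that the whole group costs little more than that one block. We take $\rho=1$ until Section 4.3, and set $\Gamma=288/\eta^2=\widetilde O(g^2)$.

**Algorithm 1** SEQUENTIAL BLOCK RECOVERY

*Calibration, performed once:*

1. Draw the list of $\ell$ indices and write it to the key.
2. For each group, make at most $\lceil\log_2(4mS/\delta)\rceil$ attempts:
   - Draw $\tau\in\mathcal T$ uniformly and run $\mathrm{Select}(\tau)$ on each block.
   - Abandon the attempt before any round that would raise its total charge above $\Gamma$.
   - If every call returns, write $\tau$ to the key and move to the next group.
3. Return FAIL if some group exhausts its attempts.

*Recovery of a row; a sweep does this for every row:*

4. Run Select on each block with its group's threshold. Accumulate $\sum_jz_j^2$ over the row, discarding each block after use.
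5. Run the calls again and print the entries $z_j^2/\sum_{j'}z_{j'}^2$.
6. Abort if a call's charge would exceed $36\Gamma$ or the query would exceed $N$ samples.

If $D\ge W$, blocks are handled one at a time. If $D<W$, each group is a single block. In that case, both phases handle $W/k$ consecutive blocks of a row side by side, using the same samples.

## 4 SAMPLE COMPLEXITY ANALYSIS

**Theorem 4.1 (Samples, key and memory).** *Let*

$$N_0=\frac{m^2S^3}{B\,\overline M\,\min\{B,Q\}\,\epsilon^2}.$$

*(a) Let $\epsilon,\delta\in(0,1)$, $C\Lambda^3\le B\le mS$ and $M\ge C\Lambda^3$. For sweeps and for row queries, Algorithm 1 can be run with a $B$-bit key, $M$ working bits and $N=\widetilde O(N_0)$. Calibration produces a $\delta$-valid key with probability at least $1-\delta$. It uses $M$ working bits and, up to logarithmic factors, the samples of one sweep.*

*(b) Let $\epsilon\le c/S$, $1\le B\le cmS$ and $M\ge\log_2(mS)$, and fix any partition into $Q$ parts. If every kernel has a $1/4$-valid key for a decoder, then*

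$$N\ge\frac{c\,N_0}{\log^2(mS)}.$$

*This remains true if the decoder has a free shared random tape and a valid key is only required to exist with probability $1/2$ over that tape. For $M\ge S$, it holds for all $\epsilon\le c$.*

The correction branch of Anonymous (2026, Algorithm 1) runs only when their policy accuracy divided by their trial scale is below $S^{-11/2}$. Their row tolerance $\vartheta$ is then at most $2^{-20}S^{-11/4}$. The proof below needs only $\epsilon\le1/(384S)$.

### 4.1 The upper bound

**Correctness.** Calibration and each query make $O(mS\Lambda)$ calls to Select, each with $O(\Lambda)$ rounds. By Lemma 3.3 and the choice of $h$, all calls in any one of these executions are typical with probability at least $1-\delta/4$. This is a union bound, so sharing samples between blocks is harmless.

By Lemma 3.4, with probability at least $1-\delta/4$, every group has a threshold with $\sum\Delta^{-2}\le8/\eta^2$ among those drawn for its allowed attempts. Typical calls at that threshold have total charge at most $\Gamma$. Conversely, any threshold accepted through typical calls has $\sum\Delta^{-2}\le\Gamma$.

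Together with Lemma 3.2, this shows that with probability at least $1-\delta$, calibration succeeds, every canonical vector exists, and

$$\sum\Delta^{-2}\le\Gamma\quad\text{in every group}.\tag{1}$$

Fix such a key. Typical calls return canonical vectors and never trigger the charge limit. Let $z$ be the concatenation of the canonical vectors of row $a$, with padded coordinates removed. Lemma 3.2 gives

$$\big\||z|/\sqrt n-\sqrt{P_a}\big\|_2\le2w\sqrt{S/n}\le\epsilon/2.$$

Hence $z\ne0$. Normalizing a vector at most doubles its distance to a unit vector, so the printed row is $\epsilon$-accurate.

**Space.** A block needs $O(h/\theta)$ candidates of $O(k\Lambda)$ bits each. Including counters and the evaluation of $f_i$, the working memory is $O(W\Lambda^3)$ bits. The key has $O(\Lambda^2+\lceil mS/D\rceil\Lambda)$ bits. We can therefore meet both budgets with

$$W=\Theta(\min\{S,M/\Lambda^3\}),\qquad D=\Theta(mS\Lambda/B).\tag{2}$$

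**Samples.** By (1) and Lemma 3.3, running each block of a group twice takes $O(h\Gamma)=\widetilde O(g^2)$ draws when the calls are typical.

If $D\ge W$, a group thus costs $\widetilde O(g^2n)=\widetilde O(SD^2/(W\epsilon^2))$ samples. A sweep meets $O(mS/D)$ groups, and a row meets $\max\{1,S/D\}$. If $D<W$, each set of $W$ entries costs $\widetilde O(n)=\widetilde O(SD/\epsilon^2)$ samples. In both cases,

$$N_{\rm sweep}=\widetilde O\left(\frac{mS^2D}{W\epsilon^2}\right),\qquad N_{\rm row}=\widetilde O\left(\frac{SD\max\{D,S\}}{W\epsilon^2}\right).$$

We use these bounds as the sample caps. Calibration makes $O(\Lambda)$ attempts per group, each of $O(h\Gamma)$ draws. Substituting (2) proves part (a).

### 4.2 The lower bound

We may assume $S$ is even, by leaving one state unused. Label the states $(j,\sigma)\in[S/2]\times\{\pm1\}$. Put $d=mS/2$ and $\lambda=48\epsilon$, and define

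$$P^x_a(j,\sigma)=\frac{1+\lambda\sigma x_{a,j}}S,\qquad x\in[-2,2]^d.$$

The next lemma is the only place where the memory bound is used. It is proved in Appendix C.

**Lemma 4.2 (Sensitivity).** *Assume $\lambda S\le1/8$. Consider a machine with at most $e^V$ states, $V\ge1$, that takes $N$ samples. There is a norm on $\mathbb R^d$ whose square $\Phi$ has the following properties.*

1. *From every initial state, the laws $\nu_x$ of the final state satisfy $\mathrm{KL}(\nu_x\|\nu_y)\le\Phi(x-y)$ for all $x,y\in[-2,2]^d$.*
2. *For $v$ uniform on $[-1,1]^d$, we have $\mathbb E\,\Phi(v)\le C\lambda^2\lceil N/S\rceil V\log(3d)$.*

Without any memory bound, property 1 holds with $\Phi(v)=2\lambda^2N\|v\|_\infty^2$ whenever $\lambda\le1/8$. This follows from the chain rule and the bound $\chi^2(P^x_a\|P^y_a)\le\frac43\lambda^2\|x-y\|_\infty^2$.

Fix a key and the shared tape. For a rational kernel $Z$, add to the decoder a register holding the query. Add a second register holding either the number of entries printed so far or a flag that some printed entry disagreed with $Z$. The final state of this machine determines whether the query returned its part of $Z$. It has at most $2^MQ(mS+2)$ states, so $V=O(M)$.

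We obtain a function $\Phi_Z$ that is valid for all queries and satisfies $\mathbb E\,\Phi_Z(v)\le\mathcal I$, where

$$\mathcal I=\begin{cases}C\lambda^2\lceil N/S\rceil M\log(mS),&M<S,\\2\lambda^2N,&M\ge S.\end{cases}\tag{3}$$

**Lemma 4.3 (Volume served by one key).** *Let $\phi$ be the fraction of $x\in[-1,1]^d$ for which the key is $1/4$-valid for $P^x$. Put $r=\lceil8\log(2Q)\rceil$ and*

$$\kappa_1=\min\left\{1,\frac1{\sqrt{32\mathcal I}}\right\},\qquad\kappa_2=\min\left\{1,\frac d{24Qr\mathcal I}\right\}.$$

*Then $\phi\le e^{-\kappa_1d/3}$ and $\phi\le4e^{-\kappa_2d/6}$.*

*Proof.* Let $G_Z$ consist of the $x\in[-1,1]^d$ for which $Z$ is $\epsilon$-accurate and each query returns its part of $Z$ with probability at least $3/4$. These countably many sets are disjoint. They are compact because output probabilities are polynomials in $x$. Their volumes sum to $2^d\phi$. We consider only the nonempty ones.

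If $x,y\in G_Z$, then $\frac{2\lambda}S\|x_a-y_a\|_1=\|P^x_a-P^y_a\|_1\le4\epsilon$ for each row. So $G_Z$ lies in an $\ell_1$ ball of radius $d/12$, and

$$\mathrm{vol}(G_Z)^{1/d}\le\frac{d/6}{(d!)^{1/d}}\le\frac e6<\frac12.$$

Let $\mathcal K_Z=\{v\in[-1,1]^d:\Phi_Z(v)\le2\mathcal I\}$. Markov's inequality gives $\mathrm{vol}(\mathcal K_Z)\ge2^{d-1}\ge1$. For $\kappa\in(0,1]$, set $G_Z^+=G_Z+\kappa\mathcal K_Z$. By the Brunn–Minkowski inequality,

$$\mathrm{vol}(G_Z^+)\ge\big(\mathrm{vol}(G_Z)^{1/d}+\kappa\big)^d\ge(1+2\kappa)^d\,\mathrm{vol}(G_Z).$$

All enlarged sets lie in $[-1-\kappa,1+\kappa]^d$. If no point belongs to more than $F$ of them, summing over $Z$ gives

$$\phi\le F\left(\frac{1+\kappa}{1+2\kappa}\right)^d\le Fe^{-\kappa d/3}.\tag{4}$$

It remains to bound $F$. For each $y\in G_Z^+$, there is an $x\in G_Z$ such that every query has $\mathrm{KL}(\nu_x\|\nu_y)\le2\kappa^2\mathcal I$.

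First take $\kappa=\kappa_1$. This divergence is at most $1/16$, so Pinsker's inequality puts the total variation distance below $1/4$. Under $P^y$, each query therefore returns its part of $Z$ with probability greater than $1/2$. This determines $Z$, so $F=1$.

Now take $\kappa=\kappa_2$, and run every query $r$ times independently. Let $\mathcal E_Z$ be the event that every query returns its part of $Z$ in a strict majority of runs. Hoeffding's inequality gives $\mathbb P_x(\mathcal E_Z)\ge1-Qe^{-r/8}\ge1/2$. By data processing,

$$2Qr\kappa^2\mathcal I\ge\tfrac12\log\frac1{\mathbb P_y(\mathcal E_Z)}-\log2.$$

Thus $\mathbb P_y(\mathcal E_Z)\ge\frac14e^{-4Qr\kappa^2\mathcal I}\ge\frac14e^{-\kappa d/6}$. The events $\mathcal E_Z$ are disjoint, so we may take $F=4e^{\kappa d/6}$ in (4). □

We now finish part (b). Averaging over $x$ and the tape gives a tape and a key with $\phi\ge2^{-B-1}$. Lemma 4.3 implies $\kappa_1\le6B/d$ and $\kappa_2\le18B/d$. Both are below one because $B\le cmS$. Consequently,

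$$\mathcal I\ge\frac{d^2}{1152B^2}\qquad\text{and}\qquad\mathcal I\ge\frac{d^2}{432QrB}.\tag{5}$$

For $M\ge S$, substitute (3) into (5).

For $M<S$, first suppose $N\le S$. Since $\log_2(mS)\le M<S$, we would have $\mathcal I=O(\lambda^2S^2)=O(1)$. This contradicts the first bound in (5) when $c$ is small. Hence $\lceil N/S\rceil\le2N/S$. Substituting (3) and using $r=O(\log(mS))$ proves Theorem 4.1. □

### 4.3 Replicable learning with bounded memory

A *$\rho$-replicable learner* has a free shared random tape and no key. Two runs with the same tape and independent samples must print the same kernel with probability at least $1-\rho$. We also require the output to be $\epsilon$-accurate with probability at least $1-\rho$.

**Corollary 4.4.** *Let $\rho\le c$, $\epsilon\le c/S$ and $M\ge C\Lambda^3$, with $\delta=\rho/2$ in the definition of $\Lambda$. The optimal worst-case sample count of a $\rho$-replicable learner with $M$ working bits is*

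$$\widetilde\Theta\left(\frac{m^2S^3}{\overline M\rho^2\epsilon^2}\right).$$

For one distribution, the dependence on $S$ therefore changes from quadratic to cubic as memory falls from linear to polylogarithmic.

*Proof.* For the upper bound, we may assume $\rho$ is a power of two. Use a single group and read the list and threshold from the tape. Apply Lemma 3.4 with this $\rho$, which multiplies $\Gamma$ and the sample cap by $\rho^{-2}$. The list, the threshold and two sweeps fail with total probability at most $\rho/2+3\delta/4<\rho$. Section 4.1 with $D=\Theta(mS)$ gives the sample bound.

For the lower bound, fix $P$. Let $q$ be the probability of the most likely output, given the tape. Two runs agree with conditional probability at most $q$, so $\mathbb P(q<3/4)\le4\rho$. The probability that $q\ge3/4$ and this output is inaccurate is at most $4\rho/3$. Averaging over the cube gives a tape with $\phi\ge1-6\rho$.

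Lemma 4.3 now gives $\kappa_1\le36\rho/d$, and hence $\mathcal I=\Omega(d^2/\rho^2)$. Substitute (3) as before. □

## 5 DISCUSSION

We have determined, up to logarithmic factors, the sample cost of using a simulator as an exact memory at high accuracy. Three limitations remain. First, when $M<S$, the lower bound requires $\epsilon=O(1/S)$, and we do not know whether the same formula holds at constant accuracy. Second, we optimize samples and space, while the rounding maps take time exponential in $k\log n$. This time is polynomial at the smallest memory budget, where $k=O(1)$. Third, the lower bound applies to reproducing a kernel. It does not restrict planners that tolerate changing coefficients.

## A BLOCK ROUNDING

**Proof of Lemma 3.1.** Following Raz (2008), let $\beta(t)=\max\{w-|t|,0\}^2$ for $t\in\mathbb Z$. Then

$$\sum_t\beta(t)=\frac{2w^3+w}3,\qquad\sum_t\big(\sqrt{\beta(t)}-\sqrt{\beta(t-1)}\big)^2=2w.$$

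Let $q_u$ be the distribution on $\mathbb Z^k$ proportional to $\prod_j\beta(z_j-u_j)$. In one coordinate, the triangle inequality bounds the Hellinger distance by $\sqrt3|u_j-u'_j|/w$. Squared Hellinger distance is subadditive over products. Therefore, when $\|u-u'\|_2\le w/4$,

$$\mathrm{TV}(q_u,q_{u'})\le\|\sqrt{q_u}-\sqrt{q_{u'}}\|_2\le\frac{\sqrt3\,\|u-u'\|_2}w<\frac12.$$

Define
$$\mathcal U_u=\Big\{(z,t)\in\mathbb Z^k\times\mathbb Z:1\le t\le\prod_j\beta(z_j-u_j)\Big\}.$$
These sets have a common size $Y$. For $u,u'$ as above, their intersection has size at least $Y/2$, and their union has size at most $3Y/2$. All their elements can be encoded in $O(k\log(2n))$ bits.

We use isolation as in Valiant & Vazirani (1986). Choose $b$ with $\alpha=Y2^{-b}\in(1/8,1/4]$. Hash the encodings to $b$ bits using a random binary Toeplitz matrix and a random offset. This hash is pairwise independent, and its seed $\omega$ has $O(k\log(2n))$ bits. Let $f_\omega(u)$ be the $z$-part of the first element of $\mathcal U_u$ that hashes to zero, or $\perp$ if there is none. Property 1 is immediate.

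The two outputs agree and differ from $\perp$ if exactly one element of the union hashes to zero and it lies in the intersection. By pairwise independence, this has probability at least

$$\frac\alpha2\left(1-\frac{3\alpha}2\right)\ge\frac1{20}.$$

We next reduce the number of seeds by a small-space form of the argument of Newman (1991). Pad the seeds to even length and view them as vertices of a Gabber–Galil graph. This graph has constant degree and constant spectral gap, and its neighbors are computable in linear space (Gabber & Galil, 1981). On a stationary walk with $K$ vertices, the fraction of visits to a fixed set falls more than $\zeta$ below its density with probability at most $Ce^{-c\zeta^2K}$ (Gillman, 1998).

Take $\zeta=1/20-1/32$ and a union bound over at most $(n+1)^{2k}$ pairs $(u,u')$. Some walk with $K=O(k\log(2n))$ vertices satisfies property 2. A walk is described by $O(k\log(2n))$ bits, and property 2 can be checked by enumeration in that space. We use the lexicographically first successful walk, recomputing it when needed. This gives property 3. □

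**Proof of Lemma 3.2.** Let $u^\star=\lfloor\sqrt{np}\rfloor$, coordinatewise. A count $X\sim\mathrm{Bin}(n,p_j)$ with $p_j>0$ satisfies

$$\mathbb E(\sqrt X-\sqrt{np_j})^2\le\frac{\mathrm{Var}(X)}{np_j}\le1.$$

The left side is zero when $p_j=0$. Allowing for rounding, we obtain $\mathbb E\|u-u^\star\|_2^2\le4k$.

Markov's inequality gives $\mathbb P(\|u-u^\star\|_2\le w/4)\ge1/2$. By Lemma 3.1, the probability of $f_i(u)=f_i(u^\star)\ne\perp$ has average at least $1/64$ over $i\in[K]$. It is therefore at least $1/128$ for at least a $1/128$ fraction of the indices.

The list misses all these indices with probability at most $e^{-\ell/128}\le\delta/(4mS)$. If it contains such an index $i$, then $\mu(f_i(u^\star))\ge1/(128\ell)=2\theta$. A union bound over blocks proves the first claim.

Also, $\mathbb P(\|u-u^\star\|_2>w)\le4k/w^2<\theta$. A vector $z$ of mass greater than $\theta$ must therefore arise from some $u$ with $\|u-u^\star\|_2\le w$. Hence $\|z-\sqrt{np}\|_\infty\le(w-1)+w+1=2w$. □

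## B SEQUENTIAL SELECTION AND SHARED THRESHOLDS

**Proof of Lemma 3.3.** At most $2/\theta$ vectors have mass at least $\theta/2$. Each is missed by the initial draws with probability at most $e^{-h}$. By Hoeffding's inequality, each frequency in each round is inaccurate with probability at most $2e^{-2h}$. There are at most $2h/\theta$ candidates, which proves the probability bound.

In a typical call, every omitted vector has mass below $\theta/2$ and so does not affect the margin. Thus $|\widehat\Delta_i-\Delta|\le2^{-i}$.

If round $i\ge2$ starts, the stopping test failed in round $i-1$. Then $\Delta<6\cdot2^{-i}$, so $4^i\le36\Delta^{-2}$. This inequality is trivial for $i=1$.

If the call stops in round $i$, then $\Delta\ge2^{-i}$. Each candidate's frequency is at least $2^{1-i}$ from $\tau$, so its true mass is on the same side of $\tau$. The output is therefore canonical. □

**Proof of Lemma 3.4.** First let $\tau$ be uniform on the interval $[\theta,2\theta)$. Only the at most $2/\theta$ vectors of mass at least $\theta/2$ can affect a block's margin. Hence

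$$\mathbb P(\Delta<t)\le4t/\theta^2\qquad\text{for all }t>0,$$

where the bound is trivial for $t>\theta/2$. Some margin in the group is below $\eta$ with probability at most $\rho/4$. Moreover,

$$\mathbb E\sum\Delta^{-2}\mathbf 1\{\Delta\ge\eta\}\le g\int_\eta^\infty\frac2{t^3}\cdot\frac{4t}{\theta^2}\,dt=\frac\rho{2\eta^2}.$$

By Markov's inequality, with probability at least $1-\rho/2$, all margins are at least $\eta$ and $\sum\Delta^{-2}\le2/\eta^2$.

Rounding $\tau$ down to $\mathcal T$ gives the uniform law on $\mathcal T$ and changes each margin by at most $\eta/2$. On the preceding event, the sum grows by a factor of at most four. □

## C PROOF OF LEMMA 4.2

A machine that stops early can ignore its remaining samples. Divide the computation into $\lceil N/S\rceil$ stages of at most $S$ samples. Fix a stage and its initial state. Let $U$ be its final state and $\pi_x$ the law of $U$ under $P^x$. Until the last step of the proof, expectations are under $P^0$.

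If sample $t$ is $(j,\sigma)$ from row $a$, let $X_t=\sigma e_{a,j}\in\mathbb R^d$. Given the past and the chosen row, $(j,\sigma)$ is uniform. Thus the $X_t$ are martingale differences, even when rows are chosen adaptively. Define

$$T=\sum_tX_t,\qquad\overline T=\mathbb E[T\mid U],\qquad J=\mathbb E\big[\overline T\,\overline T^\top\big].$$

**Divergence within a stage.** The likelihood ratio of the first $t$ steps under $P^x$, relative to $P^0$, is

$$L^x_t=\prod_{i\le t}(1+\lambda\langle x,X_i\rangle).$$

It lies in $[3/4,4/3]$ because $\lambda S\le1/8$. Orthogonality of martingale differences gives $\mathbb E(L^x_t-1)^2\le8\lambda^2S$.

Let $v=x-y$ and $H_t=L^x_t-L^y_t$. Then

$$H_t-H_{t-1}=\lambda\big(H_{t-1}\langle y,X_t\rangle+L^x_{t-1}\langle v,X_t\rangle\big).$$

It follows that $\mathbb EH_t^2\le(1+8\lambda^2)\mathbb EH_{t-1}^2+4\lambda^2\|v\|_\infty^2$. Since $8\lambda^2S\le1/8$, we get $\mathbb EH_t^2\le5\lambda^2S\|v\|_\infty^2$.

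Write $H$ for the value at the end of the stage. The remainder after its linear term is

$$R:=H-\lambda\langle v,T\rangle=\lambda\sum_t\big((L^x_{t-1}-1)\langle v,X_t\rangle+H_{t-1}\langle y,X_t\rangle\big).$$

Using orthogonality again,

$$\mathbb ER^2\le56\lambda^4S^2\|v\|_\infty^2\le\lambda^2\|v\|_\infty^2.$$

Now $\pi_y\ge\frac34\pi_0$ and $(\pi_x-\pi_y)/\pi_0=\mathbb E[H\mid U]$. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(\pi_x\|\pi_y)\le\tfrac43\,\mathbb E\big(\mathbb E[H\mid U]\big)^2\le3\lambda^2\big(v^\top Jv+\|v\|_\infty^2\big).\tag{6}$$

The matrix $J$ does not depend on $x$ or $y$.

**Operator norm and trace.** For any $\xi\in\mathbb R^d$, the conditional second moment of $\langle\xi,X_t\rangle$ is at most $2\|\xi\|_2^2/S$. Hence

$$\xi^\top J\xi\le\mathbb E\langle\xi,T\rangle^2\le2\|\xi\|_2^2.\tag{7}$$

For $\|\xi\|_\infty\le1$, applying $\cosh s\le1+s^2$ at each step gives

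$$\mathbb Ee^{\langle\xi,T\rangle}\le e^{2\|\xi\|_2^2}.\tag{8}$$

By Jensen's inequality, every final state $u$ of positive probability satisfies

$$\langle\xi,\overline T(u)\rangle-2\|\xi\|_2^2\le\log\frac1{\pi_0(u)}.$$

Maximize over $\|\xi\|_\infty\le1$ and average over $u$. The entropy of $U$ is at most $V$, so

$$\mathbb E\sum_{i=1}^d\psi(\overline T_i)\le V,\qquad\psi(s)=\begin{cases}s^2/8,&|s|\le4,\\|s|-2,&|s|>4.\end{cases}$$

For $b\ge4$, considering $|s|\le b$ and $|s|>b$ separately shows that $s^2\le2b\,\psi(s)+b^2e^{|s|-b}$. Also, (8) and Jensen's inequality give $\mathbb Ee^{|\overline T_i|}\le2e^2$. Taking $b=4\log(3d)$ yields

$$\mathrm{tr}\,J=\mathbb E\|\overline T\|_2^2\le2bV+2e^2db^2e^{-b}\le CV\log(3d).\tag{9}$$

**All states at once.** Write $J_{s,u}$ for the matrix of stage $s$ with initial state $u$, and define

$$\Phi(v)=3\lambda^2\sum_s\Big(\max_uv^\top J_{s,u}v+\|v\|_\infty^2\Big).$$

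This is the square of a norm. The states at stage boundaries form a Markov chain under every $P^x$. The chain rule, (6) and data processing therefore prove property 1.

For property 2, let $v$ be uniform on $[-1,1]^d$, so that $\mathbb E_ve^{\langle\xi,v\rangle}\le e^{\|\xi\|_2^2/2}$ for all $\xi$. Let $\gamma$ be an independent standard Gaussian vector. For each of our matrices, (7) gives

$$\mathbb E_ve^{v^\top Jv/8}=\mathbb E_\gamma\mathbb E_ve^{\langle J^{1/2}\gamma,v\rangle/2}\le\mathbb E_\gamma e^{\gamma^\top J\gamma/8}=\det(I-J/4)^{-1/2}\le e^{\mathrm{tr}J/4}.$$

There are at most $e^V$ initial states. Jensen's inequality and (9) imply

$$\mathbb E_v\max_uv^\top J_{s,u}v\le8\log\sum_u\mathbb E_ve^{v^\top J_{s,u}v/8}\le8V+2\max_u\mathrm{tr}\,J_{s,u}\le CV\log(3d).$$

Summing over the $\lceil N/S\rceil$ stages proves property 2. □
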